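\documentclass[USenglish]{article}
\usepackage[a4paper]{geometry}
\usepackage{mathtools,amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Oh}{\operatorname{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\thit}{t_{\mathrm{hit}}(G)}
\newcommand{\tedge}{t^*_{\mathrm{hit}}(G)}
\DeclareMathOperator{\disc}{disc}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}

\title{A Short Analysis of Dynamic Averaging\\ Load Balancing on Regular Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit dynamic averaging load balancing on connected regular graphs.
In each round $m$ indivisible items arrive at uniformly random nodes.
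Then the endpoints of every edge of a random matching move their loads towards each other, at speed $\beta$ and with randomized rounding.
Berenbrink, Hintze, Hosseinpour, Kaaser, and Rau (ICALP 2023) bounded the discrepancy of this process, after an initial period, in terms of the spectral gap and the hitting times of the graph.
We give a short proof of their theorem for all $m\ge1$ and $\beta\in(0,1]$.
In place of their drift theorem and their variance estimate for the matching we use one observation: a suitably normalized potential drop is never larger than $2$.
As a by-product, the edge hitting time disappears from the bound.
The same argument proves their theorem for the asynchronous process.
\end{abstract}

\section{Introduction}

Work rarely reaches the processors of a network in equal shares.
A simple remedy is to let neighboring processors pair up again and again and even out their loads.
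This requires no global coordination, but as long as new work keeps arriving it never produces a perfectly balanced state.
The remaining imbalance is measured by the \emph{discrepancy}, the gap between the largest and the smallest load.

This paper concerns two such processes on a connected $d$-regular graph $G$ with $n$ nodes, both analyzed by Berenbrink, Hintze, Hosseinpour, Kaaser, and Rau~\cite{BHHKR23}.
In the \emph{random matching model} each round brings $m$ items to random nodes, followed by a balancing step along a random matching.
In the \emph{asynchronous model} each round brings one item to a random edge, and only this edge balances.
A parameter $\beta\in(0,1]$ sets the speed of balancing.

Let $\lambda$ be the spectral gap of the normalized Laplacian of $G$.
Let $\thit$ and $\tedge$ be the largest expected hitting time of the simple random walk over all pairs of nodes and over adjacent pairs, respectively, and put
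\[
T(G)\coloneqq\min\left\{\frac{\thit}{n}\cdot\log n,\ \sqrt{\frac d\lambda},\ \frac1\lambda\right\}.
\]
The main theorem of~\cite{BHHKR23} (Theorem 3.1 there) is about the random matching model with initial discrepancy $K\ge1$.
It states that at any time $t\ge c\log(Kn)/(\lambda\beta)$, where $c$ is a constant, the discrepancy is
\begin{equation}\label{eq:old}
\Oh\left(\log n\cdot\left(1+\sqrt{\frac mn\cdot\frac{\tedge}{n}}\right)+\sqrt{\frac{\log n}{\beta}\cdot\frac mn\cdot T(G)}\right)
\end{equation}
with high probability and in expectation.

\paragraph{Results in a Nutshell.}
Under the same assumptions we prove \eqref{eq:old} with $\tedge/n$ replaced by $1$ (Theorem~\ref{thm:sync}).
This implies \eqref{eq:old}, because the expected return time to a node of a regular graph is $n$ and hence $\tedge\ge n-1$.
Theorem~\ref{thm:async} does the same for the asynchronous model.

The core task, here as in~\cite{BHHKR23}, is the following.
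Apply random matchings to a unit vector, and bound the sum over time of its squared distance $\Phi$ from the uniform vector.
The original proof first estimates the variance of the drop of $\Phi$, using edge resistances and the way the matching is sampled.
It then develops a drift theorem, which combines a tail bound for every point in time with a union bound over time and an integration over level-crossing times.

We avoid both steps.
We rescale the drop in each round so that its conditional mean is at least a constant times $\Phi$.
The rescaled drops have sum $\Oh(T(G)/\beta)$ along \emph{every} sequence of matchings.
Moreover, a one-line inequality (Lemma~\ref{lem:potentials}(1)) shows that each of them lies in $[0,2]$.
The usual Chernoff calculation then bounds the sum of their conditional means, which is all that is needed.
Correlations between the edges of a matching play no role.

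One further point concerns small $\beta$.
The arXiv version of~\cite{BHHKR23} bounds the effect of rounding by $\Oh(\sqrt{\log(n)/\beta})$.
This is absorbed by \eqref{eq:old} if $\beta\ge1/\log n$ or $mT(G)\ge n$, but not in general.
For example, on a constant-degree expander with $m=1$ and $\beta=1/n$ the bound \eqref{eq:old} is $\Oh(\log n)$.
To obtain the theorem in its whole stated range we add a short self-bounding argument (Lemma~\ref{lem:rounding}(2)).

We use no lemma of~\cite{BHHKR23}.
Beyond the probability with which an edge is matched, we import only two textbook facts on effective resistance and the moment form of Bernstein's inequality for martingales.
They are stated in Appendix~\ref{apx:aux}.

\subsection{Related Work}
We restrict ourselves to the closest results and to the origins of the ideas that we use.
A broader survey is given in~\cite{BHHKR23}.

\paragraph{Discrete Models.}
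Ghosh and Muthukrishnan~\cite{GM96} analyze random matchings by means of the quadratic potential.
Rabani, Sinclair, and Wanka~\cite{RSW98} write a discrete process as a linear process plus propagated rounding errors.
Sauerwald and Sun~\cite{SS12}, building on~\cite{BCFFS15}, control these errors through a telescoping sum of potential drops.
Lemma~\ref{lem:rounding}(1) is their argument, as extended to $\beta<1$ in~\cite{BHHKR23}.
Cai and Sauerwald~\cite{CS17} treat random initial loads by concentration bounds in terms of Euclidean norms taken from the mixing matrices.

\paragraph{Dynamic Models.}
Alistarh, Nadiradze, and Sabour~\cite{ANS20} prove that the asynchronous process with divisible load has expected discrepancy $\Oh(\sqrt n\log n)$ on the cycle.
From~\cite{BHHKR23} we keep the decomposition of the load into three parts, the reduction to the global divergence, and the three lower bounds on the edge potential whose integral gives $T(G)$.
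We reprove all of these, the cubic lower bound by the classical argument for the one-dimensional Nash inequality.
Comparing rescaled drops with an integral is the basic idea of variable drift analysis~\cite{Len20} and also underlies the drift theorem of~\cite{BHHKR23}.
Our contributions are the uniform bound on the rescaled drops, the shortcut that it permits, and the treatment of small $\beta$.

Kraizberg~\cite{Kra26} studies the asynchronous process with divisible load, $\beta=1$, and a flat initial state.
That paper bounds a moment generating function using the pseudoinverse of the Laplacian and then applies generic chaining.
It obtains the sharp expected discrepancies $\Oh(\sqrt n)$ on the cycle and $\Oh(\log n)$ on the two-dimensional torus, which are better than the bounds given here.
Its general bound contains a term of order $\log n\cdot\tedge/n$, and it does not cover large matchings or rounding.

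\section{Balancing Models and Notation}

Throughout, $G=([n],E)$ is a simple connected $d$-regular graph with $n\ge2$.
The vector of loads after round $t$ is $\vec X(t)$, where $\vec X(0)$ is fixed.
We write $\disc(\vec x)\coloneqq\max_ix_i-\min_ix_i$ and $K\coloneqq\disc(\vec X(0))$.
Round $t$ uses fresh randomness and consists of two steps.
\begin{enumerate}
\item Draw a vector $\vec\ell(t)$ of new items and a matching $\M(t)$. Let $\vec Y(t)\coloneqq\vec X(t-1)+\vec\ell(t)$.
\item For each edge $\{i,j\}$ of $\M(t)$, labeled so that $Y_i(t)\ge Y_j(t)$, let $f\coloneqq\beta(Y_i(t)-Y_j(t))/2$.
Move $\lfloor f\rfloor$ items from $i$ to $j$, and independently move one more with probability $f-\lfloor f\rfloor$.
\end{enumerate}
In both of the following processes there is an $\alpha>0$ such that
\begin{equation}\label{eq:alpha}
\Prob[e\in\M(t)]\ge\alpha/d\qquad\text{for all }e\in E.
\end{equation}

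\paragraph{Synchronous Process.}
Here $\vec\ell(t)$ counts $m$ items placed independently and uniformly at random.
The matching is independent of $\vec\ell(t)$ and is generated by the algorithm of Ghosh and Muthukrishnan.
It satisfies \eqref{eq:alpha} with $\alpha=1/8$~\cite[Lemma~2]{GM96}, and we use nothing else about it.

\paragraph{Asynchronous Process.}
Here $\M(t)$ is a single uniformly random edge, and one item is placed on a uniformly random endpoint of this edge.
Thus \eqref{eq:alpha} holds with $\alpha=2/n$.

\subsection{Notation}

Logarithms are natural, and $\Oh(\cdot)$ hides absolute constants only.
For a random variable $Z$ let $\norm Z_q\coloneqq(\E\abs Z^q)^{1/q}$.
A vector is \emph{stochastic} if its entries are non-negative and sum to $1$.

We identify a matching $\M$ with the matrix that performs step 2 without rounding.
It replaces $x_i$ by $(1-\beta/2)x_i+(\beta/2)x_j$ whenever $i$ is matched to $j$, so it is symmetric and doubly stochastic.
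Let $\M^{[\tau,t]}\coloneqq\M(t)\cdots\M(\tau)$, an empty product being the identity.
The rounding errors $\vec\varepsilon(t)$ are defined by
\begin{equation}\label{eq:recurrence}
\vec X(t)=\M(t)\bigl(\vec X(t-1)+\vec\ell(t)\bigr)+\vec\varepsilon(t).
\end{equation}

For $\vec x\in\R^n$ with mean $\bar x$ and a set $S$ of edges, the \emph{node potential} and the \emph{edge potential} are
\[
\Phi(\vec x)\coloneqq\sum_{i\in[n]}(x_i-\bar x)^2,\qquad
\Psi_S(\vec x)\coloneqq\sum_{\{i,j\}\in S}(x_i-x_j)^2,
\]
and we write $\Psi_G$ for $\Psi_E$.
These definitions and the variational characterization of $\lambda$ give
\begin{equation}\label{eq:basic}
\tfrac12\disc(\vec x)^2\le\Phi(\vec x)\le n\disc(\vec x)^2,\qquad\Psi_G(\vec x)\ge d\lambda\,\Phi(\vec x).
\end{equation}
A matching preserves the sum of each matched pair and multiplies its difference by $1-\beta$. Hence
\begin{equation}\label{eq:drop}
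\Phi(\vec x)-\Phi(\M\vec x)=\frac{1-(1-\beta)^2}{2}\,\Psi_\M(\vec x)\ge\frac\beta2\,\Psi_\M(\vec x).
\end{equation}
Finally, we fix $\gamma\ge3$ and abbreviate
\[
p\coloneqq\gamma\log n\ge2,\qquad
H\coloneqq\frac{\thit}{n},\qquad
\rho\coloneqq\frac{\alpha\beta\lambda}{16},\qquad
B\coloneqq p+\sqrt{p\cdot\frac mn\cdot\Bigl(p+\frac{T(G)}\beta\Bigr)}.
\]

\section{Random Matching Model}\label{sec:sync}

This section proves our version of the main theorem of~\cite{BHHKR23}.

\begin{theorem}\label{thm:sync}
Consider the synchronous process on a connected $d$-regular graph $G$ with $m\ge1$, $\beta\in(0,1]$, and initial discrepancy $K\ge1$.
Let $\gamma\ge3$ and $t\ge128\gamma\log(Kn)/(\lambda\beta)$.
Then, with probability at least $1-2n^{-\gamma}$ and in expectation,
\[
\disc(\vec X(t))=\Oh\left(\gamma\log n\cdot\left(1+\sqrt{\frac mn}\right)+\sqrt{\frac{\gamma\log n}{\beta}\cdot\frac mn\cdot T(G)}\right).
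\]
If the system starts empty, this holds for every $t$.
Both statements remain true for divisible load.
\end{theorem}

\begin{proof}
It suffices to show a bound of $\Oh(B)$.
Iterating \eqref{eq:recurrence} yields
\[
\vec X(t)=\underbrace{\vphantom{\sum_{\tau=1}^t}\M^{[1,t]}\vec X(0)}_{\vec I(t)}
+\underbrace{\sum_{\tau=1}^t\M^{[\tau,t]}\vec\ell(\tau)}_{\vec D(t)}
+\underbrace{\sum_{\tau=1}^t\M^{[\tau+1,t]}\vec\varepsilon(\tau)}_{\vec R(t)}.
\]
As the discrepancy is subadditive, we may treat the three terms separately, using the three lemmas stated below.

The assumption on $t$ says that $e^{-\rho t}\le(Kn)^{-\gamma}$.
Hence $Kne^{-\rho t}\le1$ and $Kne^{-2\rho t}\le n^{-\gamma}$.
If $K=0$, these two inequalities hold for all $t$.
Lemma~\ref{lem:initial} with $q=1$ gives $\E[\disc(\vec I(t))]\le n^{-\gamma}$.
Lemmas~\ref{lem:rounding}(2) and~\ref{lem:dynamic} give $\norm{\disc(\vec D(t)+\vec R(t))}_p\le CB$ for an absolute constant $C$.
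This proves the bound on the expectation.
By Markov's inequality, each of the events $\disc(\vec I(t))>1$ and $\disc(\vec D(t)+\vec R(t))>eCB$ has probability at most $e^{-p}=n^{-\gamma}$.
For divisible load the proof is the same with $\vec R(t)=\vec0$.
\end{proof}

The first lemma is the usual contraction of the node potential, stated for higher moments as well.
Note that $q=1$ is always allowed.
The proof is in Appendix~\ref{apx:initial}.

\begin{lemma}[Initial Load]\label{lem:initial}
Consider either process and let $1\le q\le1/\beta$.
If $\vec x\in\R^n$ and $\mathbf P$ is a product of $s$ independent matchings, then $\norm{\Phi(\mathbf P\vec x)}_q\le e^{-4\rho s}\Phi(\vec x)$.
In particular, $\norm{\disc(\vec I(t))}_{2q}\le Kne^{-2\rho t}$ for all $t$.
\end{lemma}

The second lemma is proved in Appendix~\ref{apx:rounding}.
Its first part already suffices for the theorem unless $\beta<1/\log n$ and $mT(G)<n$.

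\begin{lemma}[Rounding Errors]\label{lem:rounding}
The following holds for all $t$.
\begin{enumerate}
\item In either process, $\norm{\disc(\vec R(t))}_p=\Oh(p+\sqrt{p/\beta})$.
\item In the synchronous process, $\norm{\disc(\vec R(t))}_p=\Oh(B+Kne^{-\rho t})$.
\end{enumerate}
\end{lemma}

The third lemma is the main step, and we prove it next.

\begin{lemma}[Allocated Load]\label{lem:dynamic}
In the synchronous process, $\norm{\disc(\vec D(t))}_p=\Oh(B)$ for all $t$.
\end{lemma}

\subsection{Bounding the Contribution of the Allocated Load}\label{sec:dynamic}

Fix a time $t$ and a node $k$.
For $0\le s\le t$ let $\vec a(s)$ be row $k$ of $\M^{[t-s+1,t]}$.
These vectors are stochastic, and $\vec a(0)$ is a unit vector.
By symmetry of the matchings, $\vec a(s+1)=\M(t-s)\,\vec a(s)$.
In this notation
\begin{equation}\label{eq:dual}
D_k(t)=\sum_{s=0}^{t-1}\langle\vec a(s+1),\vec\ell(t-s)\rangle,\qquad
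R_k(t)=\sum_{s=0}^{t-1}\langle\vec a(s),\vec\varepsilon(t-s)\rangle.
\end{equation}
Let $\varphi_s\coloneqq\Phi(\vec a(s))$, so that $1\ge\varphi_0\ge\varphi_1\ge\dots\ge\varphi_t\ge0$ by \eqref{eq:drop}.
We have to bound
\[
\Gamma\coloneqq\sum_{s=0}^{t-1}\varphi_s.
\]
Up to a shift of the index, this is the square of the \emph{global divergence} at node $k$ from~\cite{BHHKR23}.
We begin with the deterministic estimates.

\begin{lemma}[Comparing the Potentials]\label{lem:potentials}
Let $\vec x$ be a non-constant stochastic vector, and let $h(u)\coloneqq\min\{1/\lambda,\ 2H/u,\ 4d/u^2\}$ for $u>0$. Then
\begin{enumerate}
\item $d\,\Phi(\vec x)\le\Psi_G(\vec x)+1$,
\item $d\,\Phi(\vec x)\le h(\Phi(\vec x))\cdot\Psi_G(\vec x)$,
\item $\int_0^1h(u)\,\mathrm du\le5\,T(G)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\Phi=\Phi(\vec x)$ and $\Psi=\Psi_G(\vec x)$.
The first statement follows from
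\[
d\,\Phi\le d\sum_ix_i^2=\Psi+2\sum_{\{i,j\}\in E}x_ix_j\le\Psi+\Bigl(\sum_ix_i\Bigr)^2=\Psi+1.
\]

The second statement says that $\Psi$ is at least each of $d\lambda\Phi$, $d\Phi^2/(2H)$, and $\Phi^3/4$.
The first of these bounds is in \eqref{eq:basic}.
Let $y_i\coloneqq x_i-\min_jx_j$ and $\delta\coloneqq\max_iy_i=\disc(\vec x)$.
Since $\sum_iy_i\le1$, we have $\Phi\le\sum_iy_i^2\le\delta$.
So the second bound follows from the standard resistance estimate $\Psi\ge d\delta^2/(2H)$, see \eqref{eq:resistance}.
For the third, take a simple path $P$ from a node with $y_i=\delta$ to a node with $y_i=0$.
By the Cauchy--Schwarz inequality,
\[
\delta^2\le\sum_{\{i,j\}\in P}\abs{y_i-y_j}\,(y_i+y_j)\le\Bigl(\Psi\cdot4\sum_iy_i^2\Bigr)^{1/2}\le\sqrt{4\Psi\delta}.
\]
Hence $\Psi\ge\delta^3/4\ge\Phi^3/4$.

For the third statement, the integral is clearly at most $1/\lambda$.
Splitting $(0,\infty)$ at $u=2\sqrt{d\lambda}$ bounds it by $u/\lambda+4d/u=4\sqrt{d/\lambda}$.
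Splitting $(0,1)$ at $u=1/n$ bounds it by $1/(n\lambda)+2H\log n$.
This is at most $5H\log n$, since $1/\lambda\le2nH$ by \eqref{eq:resistance}.
\end{proof}

The next lemma takes the place of the drift analysis.

\begin{lemma}[Global Divergence]\label{lem:divergence}
In either process, $\E[e^{\alpha\Gamma/4}]\le e^{5T(G)/\beta}$.
Consequently, $\alpha\norm\Gamma_{p/2}=\Oh(p+T(G)/\beta)$.
\end{lemma}

\begin{proof}
For $0\le s<t$ let $\psi_s\coloneqq\Psi_{\M(t-s)}(\vec a(s))$ and
\[
Z_s\coloneqq\frac{d\,\varphi_s}{\Psi_G(\vec a(s))}\cdot\psi_s,
\]
with $Z_s\coloneqq0$ if $\vec a(s)$ is constant.
Write $\E_s$ for the expectation given $\M(t),\dots,\M(t-s+1)$.
These matchings determine $\varphi_0,\dots,\varphi_s$ and $Z_0,\dots,Z_{s-1}$.
We need three properties.
\begin{itemize}
\item \emph{Mean.} By \eqref{eq:alpha} we have $\E_s[\psi_s]\ge(\alpha/d)\,\Psi_G(\vec a(s))$, so $\E_s[Z_s]\ge\alpha\varphi_s$.
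\item \emph{Range.} The edges of a matching are disjoint, so $\psi_s\le\sum_ia_i(s)^2\le1$.
Also $\psi_s\le\Psi_G(\vec a(s))$.
Thus Lemma~\ref{lem:potentials}(1) gives $0\le Z_s\le\psi_s+\psi_s/\Psi_G(\vec a(s))\le2$.
\item \emph{Sum.} Since $h$ is non-increasing, Lemma~\ref{lem:potentials}(2) and \eqref{eq:drop} give
\[
Z_s\le h(\varphi_s)\cdot\frac2\beta\,(\varphi_s-\varphi_{s+1})\le\frac2\beta\int_{\varphi_{s+1}}^{\varphi_s}h(u)\,\mathrm du.
\]
By Lemma~\ref{lem:potentials}(3) we therefore always have $\sum_sZ_s\le10\,T(G)/\beta$.
\end{itemize}
As $e^{-z}\le1-z/2$ on $[0,1]$, the first two properties imply $\E_s[e^{-Z_s/2}]\le1-\alpha\varphi_s/4\le e^{-\alpha\varphi_s/4}$.
Applying this for $s=t-1,\dots,0$ gives
\[
\E\Bigl[\exp\Bigl(\frac\alpha4\,\Gamma-\frac12\sum_{s=0}^{t-1}Z_s\Bigr)\Bigr]\le1,
\]
and the third property yields the first claim.
By Markov's inequality, $\alpha\Gamma/4$ exceeds $5T(G)/\beta+u$ with probability at most $e^{-u}$.
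The second claim follows because a standard exponential variable has $L^{p/2}$-norm $\Oh(p)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dynamic}]
Reveal all matchings at the outset, and then reveal the positions of the items one at a time.
By \eqref{eq:dual}, an item that lands on node $i$ in round $t-s$ contributes $a_i(s+1)-1/n$ to $D_k(t)-tm/n$.
This contribution lies in $[-1,1]$.
As $i$ is uniform, it has conditional mean $0$ and conditional variance $\varphi_{s+1}/n\le\varphi_s/n$.
So the conditional variances sum to at most $(m/n)\Gamma$.
The martingale inequality \eqref{eq:martingale} and Lemma~\ref{lem:divergence} with $\alpha=1/8$ now give $\norm{\disc(\vec D(t))}_p=\Oh(B)$.
\end{proof}

\section{Asynchronous Model}

In the asynchronous process the position of the new item depends on the matching.
This only changes the order in which we reveal the random choices.
Since $\tedge\ge n-1$, the following implies Theorem 5.1 of~\cite{BHHKR23}.

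\begin{theorem}\label{thm:async}
Consider the asynchronous process on a connected $d$-regular graph $G$ with $\beta\in(0,1]$ and initial discrepancy $K\ge1$.
Let $\gamma\ge3$ and $t\ge8\gamma n\log(Kn)/(\lambda\beta)$.
Then, with probability at least $1-2n^{-\gamma}$ and in expectation,
\[
\disc(\vec X(t))=\Oh\left(\gamma\log n+\sqrt{\frac{\gamma\log n}{\beta}\cdot T(G)}\right).
\]
If the system starts empty, this holds for every $t$.
Both statements remain true for divisible load.
\end{theorem}

\begin{proof}
Now $\rho=\beta\lambda/(8n)$, so $\vec I(t)$ is handled exactly as in the proof of Theorem~\ref{thm:sync}.
As there, it remains to show that $\disc(\vec R(t))$ and $\disc(\vec D(t))$ have $L^p$-norm $\Oh(p+\sqrt{pT(G)/\beta})$.
For $\vec R(t)$ this is Lemma~\ref{lem:rounding}(1), because $\lambda\le2$ and $\thit\ge n-1$ imply $T(G)\ge1/3$.

For $\vec D(t)$, reveal the edge and the item of each round in the order $t,t-1,\dots,1$.
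Suppose that in round $t-s$ the item lands on $i$, and that $i$ is matched to $j$.
By \eqref{eq:dual} its contribution to $D_k(t)-t/n$ is
\[
\Bigl(1-\frac\beta2\Bigr)\Bigl(a_i(s)-\frac1n\Bigr)+\frac\beta2\Bigl(a_j(s)-\frac1n\Bigr)\in[-1,1].
\]
The rounds revealed before determine $\vec a(s)$.
Given these rounds, each of $i$ and $j$ is uniform on $[n]$ because $G$ is regular.
So the contribution has conditional mean $0$ and, by convexity of the square, conditional variance at most $\varphi_s/n$.
These variances sum to at most $\Gamma/n=\alpha\Gamma/2$.
Now \eqref{eq:martingale} and Lemma~\ref{lem:divergence} complete the proof.
\end{proof}

\section{Conclusions and Open Problems}

On connected regular graphs, the discrepancy bounds of~\cite{BHHKR23} for the random matching model and for the asynchronous model both follow from one exponential moment estimate, Lemma~\ref{lem:divergence}.
That estimate needs only that the matchings are independent and use every edge with sufficient probability.
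We have not revisited the results of~\cite{BHHKR23} on balancing circuits, whose proofs do not involve the drift theorem.

\paragraph{Open Problems.}
The results of~\cite{Kra26} suggest that $T(G)$ can be replaced by $\thit/n$ in Theorem~\ref{thm:sync}.
Our proof loses a logarithm when it integrates $2H/u$, and we do not know an equally short argument that avoids this loss.
It would also be interesting to extend the analysis to irregular graphs.

\appendix

\section{Auxiliary Results}\label{apx:aux}

\subsection{Hitting Times and Effective Resistance}

Let $\mathrm{Res}(i,j)$ be the effective resistance between the nodes $i$ and $j$.
Dirichlet's principle~\cite[Exercise~2.13]{LP17} gives $(x_i-x_j)^2\le\mathrm{Res}(i,j)\,\Psi_G(\vec x)$ for all $\vec x\in\R^n$.
The commute time identity~\cite{CRRST97} says that the expected hitting times from $i$ to $j$ and from $j$ to $i$ sum to $dn\cdot\mathrm{Res}(i,j)$, so $\mathrm{Res}(i,j)\le2H/d$.
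Therefore
\begin{equation}\label{eq:resistance}
\Psi_G(\vec x)\ge\frac{d}{2H}\disc(\vec x)^2\quad\text{for all }\vec x\in\R^n,
\qquad\text{and}\qquad\frac1\lambda\le2nH.
\end{equation}
The second inequality is the first one applied to an eigenvector for $\lambda$, for which $\Psi_G(\vec x)=d\lambda\Phi(\vec x)\le d\lambda n\disc(\vec x)^2$.

\subsection{A Moment Bound for Martingales}

We use the Burkholder--Rosenthal inequality in the following form, which Pinelis attributes to Hitczenko in the real-valued case.

\begin{theorem}[{\cite[Theorem~4.1, inequality~(4.2)]{Pin94}}]
Let $S$ be the sum of a finite martingale difference sequence with values in $[-1,1]$, and let $V$ be the sum of its conditional variances.
Then $\norm S_p=\Oh\bigl(p+\sqrt{p\,\norm V_{p/2}}\bigr)$ for all $p\ge2$.
\end{theorem}

Suppose that every coordinate $S_k$ of a random vector $\vec S\in\R^n$ is such a sum, with conditional variances summing to $V_k$.
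We have $\disc(\vec S)^p\le2^p\sum_k\abs{S_k}^p$, and $n^{1/p}\le e$ for our choice $p=\gamma\log n$.
Hence
\begin{equation}\label{eq:martingale}
\norm{\disc(\vec S)}_p=\Oh\Bigl(p+\sqrt{p\cdot\max\nolimits_k\norm{V_k}_{p/2}}\Bigr).
\end{equation}
Adding the same number to all coordinates does not change the left-hand side.

\section{Remaining Proofs from Section~\ref{sec:sync}}

\subsection{Proof of Lemma~\ref{lem:initial}}\label{apx:initial}

\begin{proof}
Let $\vec x$ be non-constant, let $\M$ be one random matching, and put $\eta\coloneqq\beta\Psi_\M(\vec x)/(2\Phi(\vec x))$.
By \eqref{eq:drop} we have $\Phi(\M\vec x)\le(1-\eta)\Phi(\vec x)$.
By \eqref{eq:alpha} and \eqref{eq:basic} we have $\E[\eta]\ge\alpha\beta\lambda/2=8\rho$.
The edges of $\M$ are disjoint, so $\Psi_\M(\vec x)\le2\Phi(\vec x)$ and $0\le q\eta\le q\beta\le1$.
Thus $(1-\eta)^q\le e^{-q\eta}\le1-q\eta/2$, and
\[
\E[\Phi(\M\vec x)^q]\le(1-4q\rho)\,\Phi(\vec x)^q\le e^{-4q\rho}\,\Phi(\vec x)^q.
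\]
This also holds for constant $\vec x$, and applying it $s$ times proves the first claim.
For the second, \eqref{eq:basic} gives $\norm{\disc(\vec I(t))}_{2q}^2\le2\norm{\Phi(\vec I(t))}_q\le2nK^2e^{-4\rho t}\le(Kne^{-2\rho t})^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rounding}}\label{apx:rounding}

We use the notation of Section~\ref{sec:dynamic}.
Let $w_s\coloneqq\varphi_s-\varphi_{s+1}$, so that $w_s\ge0$ and $\sum_sw_s\le1$.
Let $\Delta_\tau\coloneqq\disc(\vec Y(\tau))$ be the discrepancy just before the balancing step of round $\tau$.

\begin{proof}[Proof of the first statement]
Reveal all matchings and items at the outset, and then reveal the rounding decisions one at a time in chronological order.
Unmatched nodes have no rounding error.
For an edge $\{i,j\}$ matched in round $\tau=t-s$, the error $\varepsilon_i(\tau)=-\varepsilon_j(\tau)$ is conditionally a centered Bernoulli variable.
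Its conditional variance is at most $\min\{1/4,f\}$, where $f\le\beta\Delta_\tau/2$ is the unrounded transfer.
By \eqref{eq:dual} the edge contributes $(a_i(s)-a_j(s))\,\varepsilon_i(\tau)\in[-1,1]$ to $R_k(t)$.
By \eqref{eq:drop} the conditional variances sum to
\begin{equation}\label{eq:variance}
V_k\le\sum_{s=0}^{t-1}\frac\beta2\,\Psi_{\M(t-s)}(\vec a(s))\cdot\min\Bigl\{\frac1\beta,\Delta_{t-s}\Bigr\}
\le\sum_{s=0}^{t-1}w_s\min\Bigl\{\frac1\beta,\Delta_{t-s}\Bigr\}.
\end{equation}
In particular $V_k\le1/\beta$, and the claim follows from \eqref{eq:martingale}.
\end{proof}

\begin{proof}[Proof of the second statement]
If $\beta p\ge1$, the first statement gives $\Oh(p)$ and we are done.
So assume $\beta p<1$, which allows us to use Lemma~\ref{lem:initial} with $q=p/2$.
We show that rounding contributes only about the square root of $p$ times the discrepancy itself.

Let $b_t\coloneqq B+Kne^{-\rho t}$, and note that $b_{t-s}\le e^{\rho s}b_t$.
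Fix a horizon $N$, and let $Q\ge1$ be the least number with $\norm{\Delta_\tau}_p\le Qb_\tau$ for all $1\le\tau\le N$.
It is finite because $N$ rounds have finitely many outcomes.
Let $t\le N$ and $\xi_s\coloneqq\Delta_{t-s}/(Qb_{t-s})$, so that $\norm{\xi_s}_p\le1$.
By \eqref{eq:variance},
\[
V_k\le Qb_t\sum_sw_se^{\rho s}\xi_s\le Qb_t\Bigl(\sum_sw_s\xi_s^2+\sum_sw_se^{2\rho s}\Bigr).
\]

The weight $w_s$ depends only on $\M(t-s),\dots,\M(t)$, and in the synchronous process these matchings are independent of $\vec Y(t-s)$.
So Jensen's inequality bounds the first sum by
\[
\E\Bigl[\Bigl(\sum_sw_s\xi_s^2\Bigr)^{p/2}\Bigr]\le\sum_s\E[w_s\xi_s^p]=\sum_s\E[w_s]\,\E[\xi_s^p]\le1.
\]
For the second sum, summation by parts and $\norm{\varphi_s}_{p/2}\le e^{-4\rho s}$ (Lemma~\ref{lem:initial}) give
\[
\Bigl\lVert\sum_sw_se^{2\rho s}\Bigr\rVert_{p/2}
\le1+\sum_{s=1}^{t-1}\bigl(e^{2\rho s}-e^{2\rho(s-1)}\bigr)\norm{\varphi_s}_{p/2}
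\le1+(1-e^{-2\rho})\sum_{s\ge1}e^{-2\rho s}\le2.
\]
Hence $\norm{V_k}_{p/2}\le3Qb_t$.
Since $p\le b_t$, inequality \eqref{eq:martingale} yields
\begin{equation}\label{eq:self}
\norm{\disc(\vec R(t))}_p=\Oh\bigl(\sqrt Q\cdot b_t\bigr)\qquad\text{for all }0\le t\le N.
\end{equation}

It remains to show that $Q=\Oh(1)$.
For $0\le t<N$ we have $\vec Y(t+1)=\vec I(t)+\vec D(t)+\vec\ell(t+1)+\vec R(t)$.
The discrepancies of the first three terms have $L^p$-norm $\Oh(b_t)$.
This follows from Lemma~\ref{lem:initial}, from Lemma~\ref{lem:dynamic}, and from \eqref{eq:martingale} with variance at most $m/n$, respectively.
Together with \eqref{eq:self} and $b_t\le e^\rho b_{t+1}\le2b_{t+1}$ we get $\norm{\Delta_{t+1}}_p=\Oh(\sqrt Q\cdot b_{t+1})$.
By the minimality of $Q$ this means $Q=\Oh(\sqrt Q)$.
So $Q$ is bounded by an absolute constant, whatever the horizon $N$, and \eqref{eq:self} is the claim.
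\end{proof}

\end{document}
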